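\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\req}{\mathrm{req}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pool}{\mathcal{H}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\cp}[1]{\langle #1\rangle}

\title{Capability Gating with Few Hypotheses in View:\\
A Square-Root Limit on Planning under Dynamic Proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated discovery system seldom holds all of its hypotheses at once. It keeps a small ensemble, and a proposer replaces members as data refute them. Hassoon and Dredze studied discovery in which experiments must be unlocked by building capabilities. They identified bounded lookahead as an obstacle, addressed it with a capability-aware planner, and found that on capability chains this planner also works with a dynamic proposer. We determine how far that finding can be extended.

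Suppose there are $m$ capabilities and experiments, and the ensemble holds $K$ rivals to a leading hypothesis. For every $\delta>0$ we construct a polynomial-size capability graph on which every planner pays at least $m^{-\delta}\sqrt{m/K}$ times the cost achievable with all hypotheses in view (Theorem~\ref{thm:lower}). This holds with unlimited lookahead and computation, a known graph, unit costs, exact measurements, and proposals in random order. An upper bound matches the exponent for every $K$ (Theorem~\ref{thm:upper}). The gap requires both joint prerequisites and alternative ways of building a capability: if either is absent, one visible rival suffices for a polylogarithmic ratio (Theorem~\ref{thm:polylog}). The strongest earlier unconditional lower bound we know for polynomial-size instances is $\exp(\Omega(\sqrt{\log m}))$, and it requires an adversarial order.
\end{abstract}

\section{Introduction}

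Deciding which instrument to build requires some idea of what it will have to test. A discovery system forms that idea from its current hypotheses. Once these are refuted, others take their place, and the new ones may call for different instruments. Money already spent on construction cannot be recovered.

\citet{hd2026} model construction as a change in the set of available experiments. Their planner, CG-Plan, prices missing capabilities on a known dependency graph, so it can value a build whose benefit lies beyond a fixed horizon. Most of their experiments supply a fixed pool of near-miss hypotheses. Their Result~4 replaces it with a proposer that returns hypotheses consistent with the data so far, and CG-Plan still succeeds. The capability graph in that experiment is a chain. It is natural to expect that a better heuristic, or more search, would carry the result to general graphs.

We show that no planner can do so. There are graphs on which one laboratory can test an entire pool of hypotheses, yet adapting an existing laboratory to a single unforeseen hypothesis is nearly as expensive as starting again. A planner that sees only part of the pool must then rebuild many times.

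\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A model of dynamic proposal (\S\ref{sec:setting}--\ref{sec:kinds}).} We bound the number of hypotheses in view and leave the planner otherwise unrestricted.
\item \textbf{A polynomial separation (\S\ref{sec:separation}).} With $K$ rivals in view, the loss can be $m^{-\delta}\sqrt{m/K}$. A polylogarithmic guarantee on general polynomial-size graphs therefore needs an ensemble of size $m^{1-o(1)}$. The construction wires a list-recoverable code into the prerequisites.
\item \textbf{Upper bounds (\S\ref{sec:planners}).} One planner attains the square-root rate on every graph, up to logarithmic factors. A second has a polylogarithmic ratio whenever each action has at most one prerequisite or each capability has only one build. Chains and trees are special cases.
\end{enumerate}

\paragraph{Scope of the claims.} The lower bound uses no complexity assumption. The upper bounds are statements about information, and we do not claim that the planners run in polynomial time. All results concern deterministic experiments and the query of whether a leading hypothesis is correct. This restriction strengthens the lower bound and limits the upper bounds. We report no experiments.

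\section{Problem setting}\label{sec:setting}

\paragraph{Capability graph.} We use the action model of \citet{hd2026}. An action $e$ has a cost $c(e)>0$ and is available once its prerequisites $\req(e)$ are held. A \emph{build} permanently grants the capabilities $\gain(e)$ and reveals nothing. An \emph{experiment} returns an outcome determined by the hidden system. No capability is held initially. Throughout,
\[
m=\#\text{capabilities}+\#\text{experiments},\qquad
N=\#\text{builds}+\#\text{experiments}.
\]
A set of actions is \emph{feasible} if it can be executed in some order from the initial state. Unions of feasible sets are feasible.

\paragraph{Near-miss pool.} There is a known \emph{incumbent} hypothesis $M_0$ and a pool $\pool$ of $n$ \emph{rivals}. A rival $M$ disagrees with $M_0$ on a set $R(M)$ of experiments, at least one of which belongs to a feasible set. The hidden system is $M_0$ with probability $1/2$ and is otherwise a uniformly random rival. The query $q$ is the bit that says whether $M_0$ is correct. In asymptotic bounds we assume $m,N,n\ge2$.

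\paragraph{Dynamic proposer.} The proposer orders $\pool$ uniformly at random, independently of the hidden system. At any time the \emph{ensemble} contains the first $K$ rivals consistent with the data, or all of them if fewer remain. It also contains $M_0$ until $M_0$ is refuted.

\paragraph{Goal and objective.} The episode ends when the ensemble agrees on $q$, that is, when $M_0$ or every rival has been refuted. Under posterior weights this is the confidence goal of \citet{hd2026} with tolerance $\varepsilon<1/(n+1)$. The objective is expected cost to the goal, and failing to reach the goal costs infinity. Let $\OPT$ be the optimum over policies that know the whole pool. The \emph{ratio} of a planner on a pool is its expected cost divided by $\OPT$.

For $Z\subseteq\pool$, let $\Gamma(Z)$ be the least cost of a feasible set that meets $R(M)$ for every $M\in Z$, and write $\Gamma=\Gamma(\pool)$. Executing such a set for $\pool$ settles the query. When $M_0$ is true, every successful policy executes one. Hence
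\begin{equation}\label{eq:opt}
\Gamma/2\le\OPT\le\Gamma .
\end{equation}
For a fixed order and fixed random choices of the planner, the actions taken under a rival are a prefix of those taken under $M_0$. A planner's expected cost therefore lies between one half of its expected cost under $M_0$ and the whole of it. All proofs analyze the run under $M_0$.

\section{Three kinds of gating}\label{sec:kinds}

Call a graph \emph{conjunctive} if each capability is granted by only one build, and \emph{disjunctive} if each action has at most one prerequisite. A conjunctive graph allows joint prerequisites, and a disjunctive graph allows alternative routes. A chain is both, with or without distractor builds. A general graph may be neither.

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Graph} & \textbf{Ratio under dynamic proposal} & \textbf{Source}\\
\midrule
No gates & $O(\log(mn))$ with $K=1$ & \citet{gkl2021}\\
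Conjunctive & $O(\log m\log N\log n)$ with $K=1$ & Theorem~\ref{thm:polylog}\\
Disjunctive & $O(\log m\log N\log n)$ with $K=1$ & Theorem~\ref{thm:polylog}\\
General & $O\big((1+\sqrt{m/K}\,\log N)\log n\big)$ & Theorem~\ref{thm:upper}\\
General, worst case & at least $m^{-\delta}\sqrt{m/K}$, with $N,n\le m^{O_\delta(1)}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

In the two restricted classes, every laboratory has a small skeleton from which each of its experiments is cheap to reach. A few proposals suffice to learn an adequate skeleton. The next section shows that this approach cannot work in general.

\section{The bounded-ensemble separation}\label{sec:separation}

\subsection{The instance family}\label{sec:instance}

Fix $\eta\in(0,1/2]$ and positive integers $a,b,p,t$ satisfying
\begin{equation}\label{eq:params}
4\mid a,\qquad b\le \eta a/8,\qquad p\ge\max\{a,2^{8/\eta}\}.
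\end{equation}
Put $C=12/\eta$ and $\Lambda=p^{1-\eta}$, and write $[p]=\{1,\dots,p\}$. The basic component is a code for which short lists of symbols match only a few codewords.

\begin{lemma}[Component code]\label{lem:code}
There is a map $\phi:[p]^b\to[p]^a$ with the following property. For all sets $L_1,\dots,L_a\subseteq[p]$ of size at most $\Lambda$, at most $\frac Ca\sum_y|L_y|$ words $w\in[p]^b$ satisfy $\phi(w)_y\in L_y$ for at least $a/2$ indices $y$.
\end{lemma}

The graph $G(\eta,a,b,p,t)$ has levels $0,\dots,t$. The \emph{sites} of level $j$ form the set $S_j=[b]^j\times[a]^{t-j}$. There is a capability $\cp{j,\sigma,v}$ for every site $\sigma\in S_j$ and \emph{value} $v\in[p]$. For $j\ge1$, a \emph{fiber} of level $j$ is a pair $(\alpha,\beta)\in[b]^{j-1}\times[a]^{t-j}$. Its \emph{inputs} are the $a$ sites $(\alpha,y,\beta)\in S_{j-1}$, and its \emph{outputs} are the $b$ sites $(\alpha,i,\beta)\in S_j$. These inputs partition $S_{j-1}$ and these outputs partition $S_j$. Every action costs $1$.
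\begin{itemize}
\item \textbf{Base builds.} Each level-$0$ capability has a build with no prerequisites.
\item \textbf{Assembly builds.} For every level-$j$ fiber $(\alpha,\beta)$, word $w\in[p]^b$ and index $i\in[b]$, there is a build with
\[
\req=\big\{\cp{j-1,(\alpha,y,\beta),\phi(w)_y}:y\in[a]\big\},\qquad
\gain=\big\{\cp{j,(\alpha,i,\beta),w_i}\big\}.
\]
\item \textbf{Probes.} For every $\sigma\in S_t$ and $v\in[p]$, an experiment $e_{\sigma,v}$ requires $\cp{t,\sigma,v}$.
\end{itemize}
Since $b\le a/2$, there are at most $2a^t$ sites in all. Thus $m\le3pa^t$ and $N\le3p^ba^t$.

Each assignment $x:S_t\to[p]$ defines a pool $\pool_x$ of $n=b^t$ rivals $M_\sigma$, one for each $\sigma\in S_t$, with $R(M_\sigma)=\{e_{\sigma,x(\sigma)}\}$.

Every such pool is cheap to test when it is known. Extend $x$ downward, one level at a time: if the outputs of a fiber carry the word $w$, give its inputs the values $\phi(w)$. Then work upward, building the assigned capability at each site, and run the $n$ probes. This gives
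\begin{equation}\label{eq:cheap}
\OPT\le\Gamma(\pool_x)\le3a^t\qquad\text{for every }x.
\end{equation}

\subsection{The bounded-ensemble class}

\begin{definition}
The class $\Sigma_K$ consists of all randomized planners whose next action depends on the capability graph, the incumbent, the past actions and outcomes, and the complete predictions of every rival that has appeared in an ensemble with $K$ rival slots.
\end{definition}

There is no limit on horizon, memory or computation. The class contains CG-Plan with any heuristic computed from this information, as well as rollout search and exhaustive search. A planner may also be tailored to the family $\{\pool_x\}$. It lacks only the part of $x$ that has not yet been proposed.

\subsection{The lemma and the theorem}

Let $I$ be the capability set after some sequence of actions. For a capability $z$, let $\kappa_I(z)$ be the least number of base builds in a continuation that ends with $z$ held. A level-$j$ capability is \emph{near} $I$ if $\kappa_I(z)<(a/4)^j$, and \emph{far} otherwise.

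\begin{lemma}[Rigidity]\label{lem:rigid}
For every reachable capability set $I$, the fraction of level-$t$ capabilities that are near $I$ is at most $C^t|I|/(a^t\Lambda)$.
\end{lemma}

The prerequisites of an assembly build draw on disjoint sets of base builds. A near output therefore needs a codeword most of whose symbols are near, and Lemma~\ref{lem:code} limits the number of such codewords. The average number of near values per site, truncated at $\Lambda$, grows by at most a factor $C$ per level. Appendix~\ref{app:proofs} gives the details.

\begin{proposition}\label{prop:ratio}
On $G(\eta,a,b,p,t)$, every planner in $\Sigma_K$ has ratio at least
\[
\frac1{192}\min\left\{\frac{(b/4)^t}{K},\ \frac{\Lambda}{C^t}\right\}
\]
on some pool $\pool_x$.
\end{proposition}

\emph{Proof sketch (full proof in Appendix~\ref{app:proofs}).} Draw $x$ at random and divide the run into windows of $(a/4)^t$ actions. Until the planner has spent about $a^t\Lambda/C^t$, Lemma~\ref{lem:rigid} shows that a new rival probably needs a far capability. Such a rival cannot be refuted in the current window, and $K$ of them fill the ensemble. The planner therefore needs about $b^t/K$ windows. Compare the resulting cost with \eqref{eq:cheap}.

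\medskip
The losses at each level depend only on $\eta$. Taking $a$ to be a large constant makes them negligible relative to the growth of the graph.

\begin{theorem}[Square-root lower bound]\label{thm:lower}
For every $\delta\in(0,1/2)$ there is a constant $a$ such that the following holds for all sufficiently large $m$ and all $K\ge1$. There is an acyclic unit-cost graph with at most $m$ capabilities and experiments, at most $m^a$ actions, and at most $a$ prerequisites per action, on which every planner in $\Sigma_K$ has ratio at least
\[
m^{-\delta}\sqrt{m/K}
\]
on some pool of at most $m$ rivals.
\end{theorem}

The gap is thus polynomial in the full description of the instance. An explicit exponent follows from the same proposition.

\begin{corollary}\label{cor:size}
There are arbitrarily large unit-cost graphs, with at most $128$ prerequisites per action, on which every planner in $\Sigma_1$ has ratio $\Omega(N^{1/97})$ on some pool of at most $N$ rivals.
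\end{corollary}

\subsection{Looser stopping and scripted proposals}\label{sec:variants}

The separation does not depend on a small tolerance. Suppose an evaluator ends the episode as soon as the exact posterior over the whole pool has confidence above $8/9$. Proposition~\ref{prop:ratio} then holds with $576$ in place of $192$ (Appendix~\ref{app:proofs}).

If the order is scripted adversarially, enlarging the ensemble does not help. Take the instance for $K=1$, replace each rival by $K$ rivals with the same set $R(M)$, and list them consecutively. Under $M_0$, the ensemble shows exactly what a single slot showed before, and $\Gamma$ is unchanged. Averaging over the order of the groups gives, for each $K$ and each planner, a pool of at most $Km$ rivals and a fixed order with ratio at least $m^{1/2-\delta}$.

\subsection{Irreducibility}

\paragraph{Bounded lookahead.} A sufficiently long horizon reveals the cheap route in any one chain instance of \citet{hd2026}. Here every route is visible from the start. What the planner lacks is the list of experiments that the route must serve.

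\paragraph{Set cover.} Without gates, our problem with $K=1$ is random-order online set cover, which has ratio $O(\log(mn))$ \citep{gkl2021}. Polynomial gaps therefore require superpolynomially many experiments or rivals. A square-root gap would also be easy to obtain with a separate build for each of the $p^n$ assignments $x$. Our construction has the same effect with polynomially many builds.

\paragraph{Online Min-Rep.} The instances of \citet{hlmt2026} can be read as conjunctive graphs in which each experiment requires two instruments. By Theorem~\ref{thm:polylog}, no polynomial-size conjunctive instance has a superpolylogarithmic ratio under random proposal.

\section{Planners for dynamic proposal}\label{sec:planners}

Both planners build beyond the needs of the current ensemble. They repeatedly choose a \emph{kit}: a short list of actions that accounts for every rival they have recorded. Because there are few kits, one that accounts for many random rivals is likely to account for many unseen ones.

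\paragraph{General graphs.} The first planner performs every useful cheap action and uses kits to select the expensive ones. Lowering the threshold for cheapness reduces indiscriminate spending but makes kits longer and harder to learn. Balancing these effects gives the square root.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every graph and every $K\ge1$, a deterministic planner in $\Sigma_K$ has ratio $O\big((1+\sqrt{m/K}\,\log N)\log n\big)$ on every pool.
\end{theorem}

\paragraph{Conjunctive and disjunctive graphs.} The second planner asks only that a kit make rivals cheap to refute. It does this at every cost scale, using the following property.

\begin{lemma}[Skeleton]\label{lem:skeleton}
Let the graph be conjunctive or disjunctive, let $Y$ be a feasible set of cost at most $T$, and let $r\ge1$ be an integer. There is $A\subseteq Y$ with $|A|\le r$ such that, after any feasible set containing $A$ has been executed, each action of $Y$ has been or can be performed at additional cost at most $T/r$.
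\end{lemma}

A rival that costs about $T/r$ to refute serves as one sample toward learning a skeleton of $r$ actions. The price per sample and the number of samples needed cancel at every scale.

\begin{theorem}[One kind of branching]\label{thm:polylog}
For every conjunctive or disjunctive graph, a deterministic planner in $\Sigma_1$ has ratio $O(\log m\log N\log n)$ on every pool.
\end{theorem}

\section{Related work}

\paragraph{Capability-gated discovery.} The action model, the cost-to-confidence objective, near-miss pools and the dynamic proposer come from \citet{hd2026}. The bound on ensemble size and the random order are our formalization of their proposer. \citet{sd2026} study decision trees and covering under precedence constraints when all hypotheses are known. Computing $\Gamma$ is a form of minimum monotone satisfying assignment, which is hard to approximate \citep{abmp2001,ds2004}. Such computational bounds place no restriction on $\Sigma_K$.

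\paragraph{Online covering.} Polylogarithmic ratios are classical for online set cover and group Steiner tree \citep{aaabn2009,aaabn2006}. \citet{levin2026} proves a nearly tight unconditional lower bound for randomized set cover. \citet{dn2026} prove bounds that are polynomial in the number of sets, including one for random order, and these necessarily use superpolynomially many elements. The closest result to ours is that of \citet{hlmt2026}. In work on online directed Steiner network, they obtain an $\exp(\Omega(\sqrt{\log m}))$ gap for Min-Rep and for covering with submodular costs, using algebraic labels on points and lines. Theorem~\ref{thm:lower} raises the bound for capability graphs to the optimal power of $m$, and it holds in random order. It uses a richer graph and does not improve their bound for Min-Rep or Steiner network.

\paragraph{List recovery.} Lemma~\ref{lem:code} is a standard random-coding argument. The layered graph follows the pattern of a tensor code, and level-by-level list decoding and list recovery of such codes appear in \citet{ggr2011} and \citet{hrw2017}. Our use of this pattern is to make the prerequisites carry out the recovery, so that it controls the marginal cost of a capability from every reachable state.

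\paragraph{Learning from random constraints.} The sampling lemma behind both planners is an Occam argument \citep{behw1987}, applied in rounds in the manner of \citet{clarkson1995}. Searching over whole candidate solutions is also the starting point of \citet{gkl2021}, who credit an earlier algorithm of \citet{korman2004}.

\section{Discussion: scope and limitations}

\paragraph{What the bounds imply.} On chains and trees, the success of dynamic proposal observed by \citet{hd2026} has a worst-case counterpart, although Theorem~\ref{thm:polylog} concerns our planner rather than CG-Plan. On general graphs, no improvement to the heuristic or the search gives a comparable guarantee. The worst-case ratio falls only as the square root of the ensemble size.

\paragraph{Access to the proposer.} Our proposer reveals a new rival only when a visible one is refuted. A system that can enumerate its pool without collecting data has $K=n$ and avoids the lower bound. The hard graphs are constructed examples, and we make no claim that real laboratories are this rigid.

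\paragraph{Open directions.} The exponent $1/2$ is tight in $m$. As a function of the number $N$ of actions, we have not determined the best exponent. It also remains to extend the upper bounds to noisy experiments and to queries with many answers.

\appendix
\section{Full proofs}\label{app:proofs}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose all symbols $\phi(w)_y$ independently and uniformly. The property is trivial when every list is empty, so fix lists of total size $u\ge1$. A given word matches in at least $a/2$ places with probability at most $2^a(\Lambda/p)^{a/2}=2^ap^{-\eta a/2}$. Let $r=\lfloor Cu/a\rfloor+1$. By \eqref{eq:params}, both $p^b$ and $2^a$ are at most $p^{\eta a/8}$. The probability that some $r$ distinct words all match is therefore at most
\[
\big(p^b\,2^a\,p^{-\eta a/2}\big)^r\le p^{-\eta ar/4}\le p^{-\eta Cu/4}=p^{-3u}.
\]
There are at most $(ap)^u\le p^{2u}$ tuples of lists of total size $u$. The total failure probability is at most $\sum_{u\ge1}p^{-u}<1$.
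\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
\emph{Marginal costs add.} Let $z=\cp{j,(\alpha,i,\beta),v}$ with $j\ge1$, and take a continuation that attains $\kappa_I(z)$. Some assembly build granted $z$, either in this continuation or in the sequence that produced $I$. Let $w$ be its word, so that $w_i=v$, and let $z_1,\dots,z_a$ be its prerequisites. All of them are held when the continuation ends.

For each $y\in[a]$, keep only the builds of the continuation that lie below level $j$ and whose site has $j$th coordinate $y$. A build below level $j$ has the same $j$th coordinate as its prerequisites. The retained builds therefore form a valid continuation from $I$ that ends with $z_y$ held. These $a$ subsequences are disjoint, so
\[
\sum_{y=1}^a\kappa_I(z_y)\le\kappa_I(z).
\]
In particular, if $z$ is near, then fewer than $a/4$ of the $z_y$ are far.

\emph{One fiber.} For a site $\sigma$ of a given level, let $L_\sigma$ be its set of near values, and put $\lambda_\sigma=\min\{|L_\sigma|,\Lambda\}$. Fix a fiber and let $\bar\lambda$ be the mean of $\lambda$ over its inputs. We claim that $\lambda_\sigma\le C\bar\lambda$ for each output $\sigma=(\alpha,i,\beta)$.

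If $\bar\lambda\ge\Lambda/4$, this follows from $C\ge4$. Otherwise fewer than $a/4$ input lists have size above $\Lambda$. Replace those lists by empty ones. By the first step, every $v\in L_\sigma$ equals $w_i$ for a word $w$ whose codeword matches the resulting lists in more than $a/2$ places. These lists have total size at most $a\bar\lambda$, so Lemma~\ref{lem:code} gives $|L_\sigma|\le C\bar\lambda$.

\emph{All levels.} The fibers split both adjacent levels into blocks of equal size. Hence the mean of $\lambda$ on level $j$ is at most $C$ times its mean on level $j-1$. A level-$0$ capability is near exactly when it belongs to $I$, so the mean on level $0$ is at most $|I|/a^t$. The mean on level $t$ is thus at most $C^t|I|/a^t$. Finally, $|L_\sigma|/p\le\lambda_\sigma/\Lambda$ at every site, because $\Lambda\le p$ and $|L_\sigma|\le p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
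Let $n=b^t$, $\theta=(a/4)^t$, and
\[
W=\left\lfloor\min\left\{\frac{n}{8K},\ \frac{4^t\Lambda}{4C^t}\right\}\right\rfloor .
\]
If $W=0$, the claimed bound is below $1$ and holds trivially. Assume $W\ge1$. Draw $x$ uniformly, let $M_0$ be true, and fix the planner's random choices.

\emph{Exposing the pool.} Regard the proposer as scanning its order. At the start and after each action, it \emph{examines} further rivals until $K$ examined rivals are unrefuted or the pool is exhausted. All outcomes are those predicted by $M_0$, so the run so far is determined by the examined rivals. Given them, the next rival's pair $(\sigma,x(\sigma))$ is uniform over all pairs $(\sigma,v)$ with $\sigma$ unexamined.

\emph{Windows.} Divide the first $W\theta$ actions into $W$ windows of $\theta$ actions, stopping early if the episode ends. Assign the initial scan to the first window and each later scan to the window of the preceding action. Call an examined rival \emph{far} if the capability required by its probe is far from the capability set at the start of its window.

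Running the probe of a far rival takes at least $\theta$ builds from the start of the window, and then the probe itself. The rival is therefore still unrefuted when the window ends. At most $K$ examined rivals are ever unrefuted at once, so each window examines at most $K$ far rivals. The total over all windows is at most $KW\le n/8$.

\emph{New rivals are often far.} Each action grants at most one capability. Throughout the windows we thus have $|I|\le W\theta\le a^t\Lambda/(4C^t)$. By Lemma~\ref{lem:rigid}, at most $np/4$ level-$t$ capabilities are near any such $I$. Before each of the first $\lceil n/2\rceil$ examinations, at least $n/2$ sites are unexamined. Each of these examinations that takes place therefore yields a far rival with conditional probability at least $1/2$.

Let $X$ be the number of rivals examined in the windows. Then
\[
\tfrac12\,\mathbb E\min\{X,\lceil n/2\rceil\}\le n/8,
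\]
and Markov's inequality gives $\Pr[X<n/2]\ge1/2$. On that event the ensemble still contains a rival, and the planner has spent $W\theta$.

\emph{Ratio.} Average over the planner's random choices, and recall that $M_0$ is true with probability $1/2$. For some $x$, the expected cost is at least $W\theta/4$. By \eqref{eq:cheap} the ratio is at least $W/(12\cdot4^t)$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, this is at least
\[
\frac1{24}\min\left\{\frac{(b/4)^t}{8K},\ \frac{\Lambda}{4C^t}\right\},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of the looser stopping claim in \S\ref{sec:variants}]
In the preceding proof, let the planner continue as if the evaluator had not stopped it. Condition on a history with $X<n/2$. The values of $x$ at the more than $n/2$ unexamined sites are still uniform. Held capabilities are near, so at most $np/4$ distinct probes have been run. The expected number of refuted rivals at unexamined sites is therefore at most $n/4$. With conditional probability at least $1/3$ it is below $3n/8$, and more than $n/8$ rivals survive.

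In that case the posterior confidence has never exceeded $(1/2)/(1/2+1/16)=8/9$. The planner thus spends at least $W\theta$ with probability at least $1/6$ under $M_0$. The bound \eqref{eq:cheap} still applies, so the ratio loses only a factor $3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $K>m^{1-2\delta}$, the bound is below $1$. Otherwise set $\eta=1/\lceil3/\delta\rceil$. Let $a$ be a multiple of $8/\eta$ with $a^\eta\ge32/\eta$, and put $b=\eta a/8$. Let $p=\lfloor\sqrt{m/K}\rfloor\ge m^\delta/2$, and let $t$ be the largest integer with $3pa^t\le m$. For large $m$, the conditions \eqref{eq:params} hold and $t\ge1$. The graph has at most $m$ capabilities and experiments and at most $3p^ba^t\le m^b\le m^a$ actions. Its pools have $b^t\le m$ rivals.

Maximality of $t$ and $p^2K\le m$ give $a^t>m/(3ap)\ge pK/(3a)$. Also $C^t\le(32/\eta)^t\le a^{\eta t}\le m^\eta$. Therefore
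\[
\frac{(b/4)^t}{K}=\frac{a^t}{K(32/\eta)^t}\ge\frac{p\,m^{-\eta}}{3a},
\qquad
\frac{\Lambda}{C^t}\ge p\,m^{-2\eta}.
\]
Since $\eta\le\delta/3$, Proposition~\ref{prop:ratio} gives a ratio of at least $m^{-2\delta/3}\sqrt{m/K}/(1152a)$. This exceeds the stated bound for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Take $\eta=1/2$, $a=128$, $b=8$, $t\ge2$ and $p=48^{2t}$. Then \eqref{eq:params} holds, $C=24$, and $(b/4)^t=\Lambda/C^t=2^t$. The ratio is at least $2^t/192$, while $N\le3(128\cdot48^{16})^t\le3\cdot2^{97t}$.
\end{proof}

\subsection{The upper bounds}

\begin{lemma}[Sampling]\label{lem:sample}
At most $n$ rivals are revealed in uniformly random order. A process maintains a growing set of \emph{settled} rivals. It depends on the order only through the revealed prefix and may halt at any time. A rival is a \emph{miss} if it is unsettled when revealed. Fix an integer $B\ge1$ and a nonempty family $\fam$ of sets of rivals. Suppose that after every $B$ further misses, the process either halts or completes a \emph{round} by settling all members of some $F\in\fam$ that contains every miss so far. Then the expected number of rounds is $O\big((1+B^{-1}\log|\fam|)\log n\big)$.
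\end{lemma}

\begin{proof}
Call a rival \emph{open} if it is unrevealed and unsettled. Given the past, and given that the next rival revealed is a miss, that rival is uniform among the open ones. Let $k=\lceil\log_3(2|\fam|)\rceil$, and group the rounds into epochs of $\lceil k/B\rceil$ rounds.

Condition on the start of an epoch, with open set $U$. Call the epoch \emph{wasted} if it is completed and more than $3|U|/4$ rivals are still open. In a wasted epoch, the last set $F$ chosen satisfies $|F\cap U|<|U|/4$ and contains the epoch's first $k$ misses. Now fix any $F$ with $|F\cap U|<|U|/4$. While more than $3|U|/4$ rivals are open, each miss lies in $F$ with conditional probability at most $1/3$. A union bound shows that the epoch is wasted with probability at most $|\fam|3^{-k}\le1/2$.

A completed epoch starts with $U\ne\emptyset$. Hence at most $\log_{4/3}n+1$ completed epochs are not wasted, and at most one epoch is incomplete. The expected number of epochs is therefore at most $2(\log_{4/3}n+2)$.
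\end{proof}

\paragraph{Phases.} Both planners work in iterations and consult the ensemble only at the start of an iteration. They record the rivals they consider in a set $Z$. Let $T$ be the least integer power of two with $T\ge\Gamma(Z)$. A \emph{phase} is a maximal run of iterations with the same $T$. The possible values of $T$ are below $2\Gamma$ and sum to at most $4\Gamma$. By \eqref{eq:opt}, a bound of $\rho T$ on the expected cost of each phase gives ratio $O(\rho)$.

We allow the final iteration to finish, which can only increase the cost. For the analysis, the order is revealed only as far as the last rival recorded. Given the history through the first iteration of a phase, the remaining order is uniform, so Lemma~\ref{lem:sample} applies to the rest of that phase.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Kits.} Let $s=\lceil\sqrt{mK}\rceil$. An action is \emph{cheap} if it costs at most $T/s$. A kit is a set $A$ of at most $s$ actions with total cost at most $T$. Let $F_A$ be the set of rivals $M$ such that $R(M)$ meets some feasible set consisting of cheap actions and actions of $A$. There are at most $(N+1)^s$ kits. Some kit has $Z\subseteq F_A$: take the actions that are not cheap in a set attaining $\Gamma(Z)$. The planner can test this inclusion, since it knows $R(M)$ for all $M\in Z$.

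\emph{Planner.} Add the ensemble's rivals to $Z$, update $T$, and choose a kit with $Z\subseteq F_A$. While possible, perform an available action that is cheap or belongs to $A$, provided it grants a new capability or is an experiment not yet run. Then begin the next iteration.

Consider a feasible set of cheap actions and actions of $A$. Induction along its execution order shows that, when the iteration ends, all its capabilities are held and all its experiments have been run. Thus every member of $F_A$ is refuted.

\emph{Cost of a phase.} Every action performed grants a new capability or runs a new experiment. Cheap actions therefore cost at most $mT/s$ in total. The other actions cost at most $T$ per iteration.

Let settled mean refuted, and take $B=K$. Apart from the first iteration and a possible last one with fewer than $K$ rivals, every iteration of the phase is a round in Lemma~\ref{lem:sample}. The expected cost is at most
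\[
\frac{mT}{s}+T\cdot O\left(\Big(1+\frac{s\log N}{K}\Big)\log n\right).
\]
The theorem follows from $\sqrt{mK}\le s\le2\sqrt{mK}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skeleton}]
\emph{Conjunctive graphs.} For $e\in Y$, let $P(e)$ contain $e$ and, recursively, the unique builds that grant its prerequisites. This set is feasible and lies in every feasible set containing $e$. Write $P(A)=\bigcup_{e\in A}P(e)$.

Start with $A=\emptyset$, and keep adding any $e\in Y$ with $c(P(e)\setminus P(A))>T/r$. Since $P(A)\subseteq Y$, there are fewer than $r$ additions. Every feasible set containing the final $A$ contains $P(A)$. From such a set, any $e\in Y$ can be reached at cost at most $c(P(e)\setminus P(A))\le T/r$.

\emph{Disjunctive graphs.} Fix an execution order of $Y$. Let the parent of an action be the first action that granted its prerequisite, if it has one. This defines a forest. Working from the leaves upward, set
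\[
d(u)=c(u)+\max\{d(v):v\text{ is a child of }u,\ v\notin A\},
\]
with an empty maximum equal to $0$, and put $u$ in $A$ if $d(u)>T/r$. Each $u\in A$ begins a downward path of cost above $T/r$ whose other vertices lie outside $A$. These paths are disjoint, so $|A|<r$.

For $e\in Y\setminus A$, climb from $e$ through vertices outside $A$ as far as possible, ending at $v$. The path from $v$ to $e$ costs at most $d(v)\le T/r$. Either $v$ has no prerequisite or its parent lies in $A$. The path can therefore be executed once all actions of $A$ have been performed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
\emph{Kits.} For a feasible set $X$, let $\mu(M\mid X)$ be the least additional cost of refuting $M$ after executing $X$. It does not increase as $X$ grows, and it is zero if $M$ is already refuted. Below, $X$ denotes the set executed so far.

Use the scales $\ell=1,\dots,\lceil\log_2m\rceil$. A rival is \emph{settled at scale $\ell$} if $\mu(M\mid X)\le T2^{-\ell}$. A kit of scale $\ell$ is a set $A$ of at most $2^\ell$ actions that lies in some feasible set of cost at most $T$. Fix one such set $\widehat A$ for each kit, and put
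\[
F_A=\{M:\mu(M\mid\widehat A)\le T2^{-\ell}\}.
\]
There are at most $(N+1)^{2^\ell}$ kits of scale $\ell$. Lemma~\ref{lem:skeleton}, applied to a set attaining $\Gamma(Z)$, provides one with $Z\subseteq F_A$. Executing $\widehat A\setminus X$ costs at most $T$ and settles all of $F_A$ at scale $\ell$.

\emph{Planner.} Keep one counter for each scale. An iteration has three steps.
\begin{enumerate}
\item Add the visible rival $M$ to $Z$ and update $T$. If this starts a phase, reset all counters to zero. Otherwise increment the counter of every scale at which $M$ is unsettled.
\item Refute $M$ at cost $\mu(M\mid X)$, which is at most $T$.
\item For each scale $\ell$ whose counter equals $2^\ell$, reset that counter, choose a kit of that scale with $Z\subseteq F_A$, and execute $\widehat A\setminus X$.
\end{enumerate}

\emph{Cost of a phase.} Let $Q_\ell$ be the number of kits of scale $\ell$ executed in the phase. Rivals skipped by the proposer are already refuted, so they are settled at every scale. The counter for scale $\ell$ therefore counts exactly the misses at that scale. Lemma~\ref{lem:sample} with $B=2^\ell$ gives
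\[
\mathbb E\,Q_\ell=O(\log N\log n).
\]
Step~3 costs at most $T\sum_\ell Q_\ell$ in total.

Step~2 costs at most $T$ in the first iteration. Every iteration runs a new experiment, so there are at most $m$ iterations. Those in which Step~2 costs at most $T/m$ contribute at most $T$. Every other cost in Step~2 lies in $(T2^{-\ell},T2^{1-\ell}]$ for some scale $\ell$, and the rival concerned is a miss at that scale. Scale $\ell$ has at most $2^\ell(Q_\ell+1)$ misses, so it is charged at most $2T(Q_\ell+1)$.

Summing over the scales bounds the expected cost of the phase by $O(T\log m\log N\log n)$.
\end{proof}

\end{document}
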